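# A Short Proof of the Robustness Bound for Stochastic Continuous-Time Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

RosFormer applies attention to trajectories of a linear-noise stochastic differential equation (LNSDE). Its main theorem states that perturbing the initial states by $\rho$ changes the output at time $t$ by at most $C_A(1+\rho)/(\lambda(t-t_{\max}))$ in mean. The original argument passes through moments up to order eight, Egorov's theorem and a perturbation analysis of the softmax. We give a proof that uses none of these. One Lyapunov function shows that all trajectories merge, so every weighted average of their time averages is close to the same point. The proof gives an explicit constant, allows arbitrary attention weights and removes the bounded-moment hypothesis. We also show that this hypothesis forces the perturbation to be zero, and that without it the bound can fail if the patches are given independent noises.

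## 1 Introduction

Forecasting models for irregular time series have to tolerate changes in when and how often variables are observed. RosFormer (Anonymous, 2026) encodes each temporal patch as the initial state of an LNSDE and combines the resulting trajectories by attention. Theorem 4.1 of that paper, which we call *the source*, says that the effect of an initial perturbation on the attention output decays like $1/t$.

The argument in the source meets three difficulties. **First, the attention weights move with the input.** They are controlled through the scores and the Lipschitz constant of the softmax. **Second, the scores are quadratic in the state.** This calls for decay of the fourth moment of the error, and then for bounded eighth moments. **Third, strong linear noise stabilizes paths but destabilizes these moments.** The moment estimates used in the source are in fact false (Section 5.1), so a proof has to take another route.

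We compare every trajectory with one reference trajectory, instead of comparing each patch with its own perturbed copy. Once all the values are close to one point, the weights do not matter and first moments suffice. The contributions are:

- A self-contained proof of the bound, consisting of one lemma and a triangle inequality (Appendix A).
- A stronger statement, with only integrable initial states and with the weights, anchors and compactness scores all allowed to change.
- An account of the roles of the moment hypothesis and of the shared noise (Appendix B). The main proof does not depend on it.

## 2 Related Work

**Stabilization by linear noise.** The logarithmic formula for the distance between two solutions, and the use of small powers $|x|^q$ as Lyapunov functions, are classical (Mao, 2007; Khasminskii, 2011). So is the contrast between almost sure and mean-square stability. Liu et al. (2019) applied this theory to neural SDEs and obtained almost sure decay when $\sigma^2>2L_f$. Oh et al. (2024) stated decay in mean at the same rate. The source imports that estimate and combines it with the attention mechanism of Chen et al. (2023). To our knowledge, its argument is the only earlier one for the attention bound.

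**Weighted distances and synchronization.** Multiplying a concave function of the distance by a confining weight is an idea of Hairer et al. (2011); see also Eberle et al. (2019). Our Lyapunov function is an elementary instance of it. Contraction under shared noise is studied by Aminzare (2021) for multiplicative noise and by Monmarché (2026) for additive noise. Agazzi et al. (2026) prove synchronization of tokens across the layers of a random Transformer. That attention is an averaging operation is a standard observation, used for example by Dong et al. (2021). Our step is to combine these ideas so that the scores never enter the proof.

## 3 Problem Setup

Fix one variable and drop its index. Patch $p\in\{1,\dots,P\}$ has a deterministic anchor $t_p\ge0$ and an initial state $Z_p\in\mathbb R^D$, measurable at time $t_p$. Its trajectory $z_p$ starts from $Z_p$ at time $t_p$ and solves

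$$dz=f(t,z)\,dt+g(t)\,z\,dW. \tag{1}$$

As in Eq. (4) of the source, one Brownian motion $W$ drives all trajectories. As in the Itô computations of its Appendix C.4, $W$ is scalar. A vector $W$ entering through $z\,(g\cdot dW)$ is covered by reading $g^2$ as $|g|^2$.

The compactness-aware continuous-time attention (CACT-ATTN) output is

$$A(t)=\sum_{p=1}^P w_p(t)\,\bar z_p(t)\,W_V,\qquad \bar z_p(t)=\frac1{t-t_p}\int_{t_p}^t z_p(\tau)\,d\tau. \tag{2}$$

With projection matrices $W_Q,W_K,W_V$ and compactness scores $\kappa_p>0$, RosFormer uses the weights

$$w_p(t)=\operatorname{softmax}_p\!\left(\frac1{\sqrt D\,(t-t_p)}\int_{t_p}^t\langle z_pW_Q,\,z_pW_K\rangle\,d\tau+\log\kappa_p\right). \tag{3}$$

Tildes denote the perturbed run. We write $t_{\min}$ and $t_{\max}$ for the smallest and largest anchors of the two runs, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

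## 4 Theoretical Analysis

We keep the source's conditions on the coefficients. The drift is $L_f$-Lipschitz, has linear growth and is dissipative, and $g(t)\to\sigma$. Appendix A.1 states these conditions formally. Put

$$\lambda=\tfrac12(\sigma^2-2L_f).$$

We assume $\lambda>0$, as the source's proof does. Otherwise the claimed upper bound is negative or undefined.

**Theorem 4.1 (Robustness bound).** *Let Assumptions A.1 and A.2 hold. Suppose that $\mathbb E|Z_p|\le\mu$ and $\mathbb E|Z_p-\tilde Z_p|\le\rho$ for every $p$. Let $w(t)$ and $\tilde w(t)$ be any random probability vectors, such as those in (3). Then, for every $t>t_{\max}$,*

$$\mathbb E\,|A(t)-\tilde A(t)|\le\frac{C_A(1+\rho)}{\lambda\,(t-t_{\max})}. \tag{4}$$

*The constant $C_A$, given in (11), does not depend on $t$, $\rho$, the perturbed states or the weights.*

*Proof.* See Appendix A. □

**Remark 4.2.** This contains Theorems 4.1 and C.9 of the source, because a mean-square bound $\rho$ on the perturbation gives $\mathbb E|Z_p-\tilde Z_p|\le\rho$. As in the source, $C_A$ depends on the model parameters. For constant $g$ it can be kept bounded as $\lambda\downarrow0$ (Appendix B.1).

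The source also assumes bounded moments of the trajectories, and it uses these bounds uniformly in time. The next result explains why we removed that hypothesis. It also proves the source's statement, with the hypothesis included, under other conventions for the noise.

**Proposition 4.3 (The moment hypothesis is degenerate).** *Let Assumptions A.1 and A.2 hold, and use the weights (3). Allow each patch its own Brownian motion, acting either as in (1) or coordinatewise. Let the two runs share their anchors, compactness scores and noise. If all trajectories have second moments bounded uniformly in time, then $Z_p=\tilde Z_p$ almost surely for every $p$. In particular, (4) holds with left side zero.*

*Proof.* See Appendix B.2. □

## 5 Examples

### 5.1 Geometric Brownian Motion

Take $D=P=1$, $t_1=0$, $W_V=1$, $f(x)=-x$ and $g\equiv4$, so that $\lambda=7$. With $Z_1=1$ and $\tilde Z_1=0$, the trajectories are $z(t)=e^{4W_t-9t}$ and $\tilde z\equiv0$. Hence

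$$\mathbb E|z(t)|^2=e^{14t},\qquad \mathbb E|z(t)-\tilde z(t)|=e^{-t},\qquad \mathbb E|A(t)-\tilde A(t)|=\frac{1-e^{-t}}t.$$

The first identity contradicts Lemma C.5 of the source, which asserts a bounded second moment. The second contradicts its Lemma C.6, which asserts the bound $2e^{-7t}$ for large $t$. The third shows that the rate $1/t$ in (4) is optimal.

### 5.2 Independent Noise Across Patches

**Proposition 5.1.** *If the patches are driven by independent Brownian motions and no uniform moment bound is imposed, then (4) can fail. This happens under Assumptions A.1 and A.2, with deterministic initial states and the weights (3).*

*Proof.* See Appendix B.3. □

### 5.3 Limitation

The right side of (4) does not vanish as $\rho\to0$. The proof shows that the output eventually forgets its initial states, so the bound says nothing about forecasting accuracy. Like the source's theorem, it concerns exact solutions and a single attention operator.

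## 6 Conclusion

The robustness bound follows from two facts: trajectories with shared noise merge in mean, and attention weights sum to one. No analysis of queries, keys or higher moments is required.

# Appendix

Appendix A is the complete proof of Theorem 4.1. Appendix B proves the complementary statements.

## A Stochastic Stability and Proof of Theorem 4.1

### A.1 Background and Assumptions

**Assumption A.1.** The drift $f$ is measurable and has linear growth. There are constants $L_f,m,b>0$ such that, for all $t,x,x'$,

$$|f(t,x)-f(t,x')|\le L_f|x-x'|,\qquad \langle f(t,x),x\rangle\le-m|x|^2+b.$$

**Assumption A.2.** The function $g$ is deterministic and measurable, $|g|\le G$, and $g(t)\to\sigma$ with $\sigma^2>2L_f$.

These conditions are contained in Definition C.1 and Assumptions C.2–C.4 of the source. Since the coefficients are Lipschitz with linear growth, (1) has a unique global strong solution.

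Write $\mathcal DX$ for the drift of an Itô process $X$. Suppose that $X\ge0$ and $\mathcal DX\le h-k$, where $h,k\ge0$ and $h$ is deterministic. Stopping the local martingale part and applying Fatou's lemma gives

$$\mathbb EX(t)+\mathbb E\int_s^tk\,d\tau\le\mathbb EX(s)+\int_s^th\,d\tau. \tag{5}$$

Because $\sigma^2=2L_f+2\lambda$, we can fix $T\ge t_{\max}$ such that $g^2\ge2L_f+\lambda$ on $[T,\infty)$. For constant $g$, take $T=t_{\max}$. Set

$$c=m+2b+\frac{G^2}2,\qquad q=\min\left\{\frac m{2(L_f+m)},\,\frac\lambda{2G^2}\right\},\qquad K=\frac4m\left(1+\frac{4c}{q\lambda}\right).$$

### A.2 Merging of Trajectories

**Lemma A.3.** *Let $z$ and $y$ solve (1) from a time $s\le T$, with integrable initial states. Then:*

*(a) $\mathbb E|z(t)|\le\mathbb E|z(s)|+1+c/m$ for all $t\ge s$;*

*(b) $\displaystyle\int_T^\infty\mathbb E|z-y|\,dt\le K\big(1+\mathbb E|z(T)|+\mathbb E|y(T)|\big)$.*

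*Proof.* Define the size and the distance of the pair by

$$U=\sqrt{1+|z|^2+|y|^2},\qquad r=\tfrac12|z-y|.$$

Note that $U\ge\max\{1,r\}$.

**Step 1: The size.** Put $\theta=1-U^{-2}\in[0,1)$. By Itô's formula, $U$ has noise term $g\theta U\,dW$ and drift

$$\mathcal DU=\frac{\langle z,f(t,z)\rangle+\langle y,f(t,y)\rangle+\frac12g^2\theta}{U}\le-mU+\frac cU. \tag{6}$$

Thus $\mathcal D(e^{mt}U)\le ce^{mt}$, and (5) gives $\mathbb EU(t)\le\mathbb EU(s)+c/m$. For the pair $(z,z)$ we have $\sqrt2|z|\le U\le1+\sqrt2|z|$, which proves (a).

**Step 2: The distance.** From now on $t\ge T$. Let

$$a=\frac{\langle z-y,\,f(t,z)-f(t,y)\rangle}{|z-y|^2}\in[-L_f,L_f],$$

with $a=0$ when $z=y$. Itô's formula gives the linear equation $d(r^2)=r^2\big((2a+g^2)\,dt+2g\,dW\big)$. Therefore

$$r(t)=r(T)\exp\left(\int_T^t\big(a-\tfrac12g^2\big)\,d\tau+\int_T^tg\,dW\right).$$

The event $\{r(T)=0\}$ contributes nothing to (b), so we work on its complement. There $r$ stays positive and $dr=r\,(a\,dt+g\,dW)$. By the choice of $T$ and $q$,

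$$\mathcal D(r^q)=q\big(a-\tfrac12g^2+\tfrac12qg^2\big)r^q\le-\frac{q\lambda}4\,r^q. \tag{7}$$

**Step 3: Their geometric mean.** Let $V=r^qU^{1-q}$, so that $r\le V\le U$. By Itô's formula,

$$\frac{\mathcal DV}V=qa+(1-q)\frac{\mathcal DU}U-\tfrac12q(1-q)g^2(1-\theta)^2\le-\frac m2+\frac c{U^2}. \tag{8}$$

The inequality uses (6) and $q(L_f+m)\le m/2$. Since $V/U^2\le r^q$, the positive term in $\mathcal DV$ is cancelled by a multiple of (7):

$$\mathcal D\left(V+\frac{4c}{q\lambda}\,r^q\right)\le-\frac m2V\le-\frac m4|z-y|. \tag{9}$$

The process in parentheses lies between $0$ and $\big(1+\frac{4c}{q\lambda}\big)U$, and $U\le1+|z|+|y|$. Applying (5) from time $T$ and letting $t\to\infty$ proves (b). □

### A.3 Error Bound for the Attention Output

*Proof of Theorem 4.1.* By Lemma A.3(a), each of the $2P$ original and perturbed trajectories satisfies

$$\mathbb E|z(\tau)|\le B:=(1+\mu+c/m)(1+\rho)$$

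at all times after its anchor.

**Step 1: All time averages are near one point.** Let $y=z_1$ and $y_*=(t-t_{\max})^{-1}\int_{t_{\max}}^ty\,d\tau$, so that $\mathbb E|y_*|\le B$. Let $z$ be any of the $2P$ trajectories, with anchor $s$ and time average $\bar z$. Then

$$(t-s)(\bar z-y_*)=\int_s^{t_{\max}}(z-y_*)\,d\tau+\int_{t_{\max}}^t(z-y)\,d\tau.$$

Up to time $T$, each integrand has expected norm at most $2B$. By Lemma A.3(b), the times after $T$ contribute at most $K(1+2B)\le3KB$. Since $t-s\ge t-t_{\max}$,

$$\mathbb E|\bar z-y_*|\le\frac{B\,\big(2(T-t_{\min})+3K\big)}{t-t_{\max}}. \tag{10}$$

**Step 2: The weights drop out.** Both weight vectors sum to one, so

$$A(t)-\tilde A(t)=\Big(\sum_pw_p\,(\bar z_p-y_*)-\sum_p\tilde w_p\,(\bar{\tilde z}_p-y_*)\Big)W_V.$$

Bound each weight by $1$ and apply (10) to the $2P$ terms. This gives (4) with

$$C_A=2P\,\|W_V\|\,\lambda\,(1+\mu+c/m)\,\big(2(T-t_{\min})+3K\big). \tag{11}$$

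□

## B Complementary Results

### B.1 Dependence on $\lambda$

Let $g\equiv\sigma$ and $G=|\sigma|$. We improve $K$ by replacing the term $r^q$ in (9) with the classical Green potential of a Brownian motion with drift. Put $\alpha=m/(2(L_f+m))$, $\eta=2\lambda/\sigma^2$ and

$$k(u)=e^{-\alpha|u|},\qquad \phi(u)=\int_{\mathbb R}k(v)\min\{1,e^{\eta(u-v)}\}\,dv.$$

Then $0\le\phi\le2/\alpha$, $\phi'\ge0$ and $\phi''=\eta(\phi'-k)$. Consequently

$$\mathcal D\,\phi(\log r)=(a-L_f)\,\phi'(\log r)-\lambda k(\log r)\le-\lambda k(\log r).$$

The inequality in (8) also holds for $V=r^\alpha U^{1-\alpha}$, and $V/U^2\le k(\log r)$ because $U\ge\max\{1,r\}$. So $V+(c/\lambda)\phi(\log r)$ has drift at most $-\frac m4|z-y|$. Lemma A.3(b) therefore holds with

$$K=\frac4m\left(1+\frac{2c}{\alpha\lambda}\right).$$

With this value, (11) stays bounded as $\lambda\downarrow0$.

### B.2 Proof of Proposition 4.3

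Let $\epsilon=z_p-\tilde z_p$. For scalar and for coordinatewise noise, Itô's formula gives

$$\mathcal D|\epsilon|^2=2\langle\epsilon,\,f(t,z_p)-f(t,\tilde z_p)\rangle+g^2|\epsilon|^2\ge(g^2-2L_f)|\epsilon|^2.$$

Solutions with square-integrable initial states have square-integrable suprema on bounded intervals (Mao, 2007, Chapter 2). The stochastic integral in $d|\epsilon|^2$ has quadratic variation at most $4G^2\int|\epsilon|^4d\tau$, whose square root is therefore integrable. By the Burkholder–Davis–Gundy inequality, this integral is a martingale. Taking expectations and integrating the resulting differential inequality gives

$$\mathbb E|\epsilon(t)|^2\ge\mathbb E|Z_p-\tilde Z_p|^2\,\exp\int_{t_p}^t(g^2-2L_f)\,d\tau.$$

The left side is bounded, while the integrand tends to $2\lambda>0$. Hence $Z_p=\tilde Z_p$ almost surely. By pathwise uniqueness, the two runs coincide. □

### B.3 Proof of Proposition 5.1

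Take $D=P=2$, anchors $t_1=0$ and $t_2=1$, equal compactness scores, and independent scalar Brownian motions $W^1,W^2$. Write $z=(x,u)$ and set

$$f(x,u)=(-x,\,1-u),\quad g\equiv4,\quad W_Q=W_K=\operatorname{diag}(1,0),\quad W_V=\operatorname{diag}(0,1).$$

The assumptions hold with $L_f=1$, $m=b=\frac12$ and $\lambda=7$. Let $Z_1=Z_2=\tilde Z_2=(0,1)$ and $\tilde Z_1=(1,1)$.

The two runs have the same values $(0,\bar u_p)$. All query–key scores vanish except the perturbed score of the first patch,

$$S=\frac1{\sqrt2\,t}\int_0^te^{8W^1_\tau-18\tau}\,d\tau.$$

Hence $|A-\tilde A|=\frac12\tanh(S/2)\,|\bar u_1-\bar u_2|$. Since $\mathbb E\bar u_2=1$, every real $v$ satisfies $|v-1|\le\mathbb E|\bar u_2-v|$, and so $\mathbb E|\bar u_2-1|\le2\,\mathbb E|\bar u_2-v|$. Conditioning on $W^1$ gives

$$\mathbb E|A-\tilde A|\ge\tfrac14\,\mathbb E\tanh(S/2)\cdot\mathbb E|\bar u_2-1|. \tag{12}$$

**Step 1: The weight.** Let $t$ be large and put $s=(\log t)/18$. The event $\{W^1_s\ge9s/2\}$ has probability $t^{-9/16-o(1)}$, and on it $e^{8W^1_s-18s}\ge t$. The event

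$$\left\{\int_s^{s+1}e^{8(W^1_\tau-W^1_s)-18(\tau-s)}\,d\tau\ge1\right\}$$

is independent of it and has a fixed positive probability. When both occur, $S\ge1/\sqrt2$. Thus $\mathbb E\tanh(S/2)\ge t^{-9/16-o(1)}$.

**Step 2: The value.** Up to a time shift, $u_2$ is the solution of $du=(1-u)\,dt+4u\,dW$ with $u(0)=1$. This solution is positive, has mean one, and satisfies

$$\mathcal D(u^{3/2}+u)=\tfrac32u^{1/2}+\tfrac92u^{3/2}+1-u\ge1.$$

The expected time to reach a level $R>1$ is therefore at most $2R^{3/2}$. By Markov's inequality, the level $R=(t/4)^{2/3}$ is reached by time $t$ with probability at least $\frac12$.

The martingale $N_t=4\int_0^tu\,dW$ satisfies

$$\int_0^t(u-1)\,d\tau=N_t-(u(t)-1),\qquad u(t)-1=N_t-\int_0^te^{-(t-\tau)}N_\tau\,d\tau.$$

By the second identity, $\sup_{\tau\le t}|N_\tau|\ge(R-1)/2$ with probability at least $\frac12$. Doob's maximal inequality then gives $\mathbb E|N_t|\ge(R-1)/4$. Since $\mathbb E|u(t)-1|\le2$, the first identity yields

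$$\mathbb E\left|\int_0^t(u-1)\,d\tau\right|\ge\frac{R-1}4-2.$$

So $\mathbb E|\bar u_2-1|\ge c_0t^{-1/3}$ for some $c_0>0$ and all large $t$.

**Step 3: Conclusion.** By (12), $\mathbb E|A(t)-\tilde A(t)|\ge t^{-43/48-o(1)}$, which is not $O(1/t)$. □
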